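# A Computational Price for Pairwise Supervision in Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage kernel learning replaces class labels by K-labels, which record only whether two instances belong to the same class. In this paper we ask what this replacement costs when the labeled pairs are drawn independently and no class labels are available. Suppose that some convex combination of $p$ base kernels has margin $\gamma$. With class labels, about $\gamma^{-2}\log p$ examples suffice, while linear classification of pairs uses about $\gamma^{-4}\log p$. We give a polynomial time algorithm that attains the usual supervised hinge loss guarantee, on every distribution, from $\tilde O(\min\{\gamma^{-4},(p/\gamma^4)^{2/3}\})$ pairs. For a single kernel this is $\tilde O(\gamma^{-8/3})$. We also prove that efficient statistical query algorithms need essentially $\min\{\gamma^{-4},(p/\gamma^4)^{3/5}\}$ pairs, although $O(\gamma^{-2}\log p)$ suffice given unlimited time. Pairwise supervision therefore has a polynomial price of purely computational origin, even with one kernel. The two exponents coincide once $p\ge\gamma^{-8/3}$.

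## 1. Introduction

Multiple Kernel Learning (MKL) asks the user for a list of base kernels and leaves their combination to the learning algorithm. With class labels the problem is well understood. If some convex combination of $p$ bounded kernels has small hinge loss at margin $\gamma$, then a convex program finds an accurate classifier from $O(\gamma^{-2}\log 2p)$ examples (Cortes et al., 2010).

Kumar et al. (2012) recast MKL as binary classification of *pairs* of instances, in what they call the K-space. They proposed using this formulation when supervision consists only of must-link and cannot-link constraints. They also noted a limitation: their guarantee requires a good K-classifier, and a good kernel need not provide one. Kar (2013) asked whether kernel goodness could be assumed instead. Both points lead to the same question. If a good kernel combination exists, how many labeled pairs are needed to exploit it efficiently?

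Earlier work on learning from pairs takes two routes. The first fits a product $f(x)f(x')$ to the pair labels (Zhang & Yan, 2007; Bao et al., 2022). This is statistically economical, but the optimization is not convex. The second fits a general bilinear similarity by convex optimization (Bellet et al., 2012; Guo & Ying, 2014; see Shen, 2025, for triplets). This squares the margin and gives a sample size of order $\gamma^{-4}$. Unequal class priors allow a direct convex method (Bao et al., 2018), but its guarantee disappears for balanced classes. To our knowledge, no efficient distribution-free method was known to improve the exponent 4. Nor was it known, for a single kernel, whether anything prevents the exponent 2.

In this paper we show that, for a single kernel, the exponent 4 can be improved and the exponent 2 is out of reach of efficient statistical query algorithms.

On the algorithmic side, we split the feature map by a ridge regression that uses no labels. Either the residual is correlated with the labels, and a spectral method detects this cheaply, or a single unlabeled landmark gives a useful weak predictor. The method assumes only kernel goodness in hinge loss.

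On the hardness side, we construct separable problems in which a few instances with very large margin conceal the separating direction. The table lists the resulting sample sizes at constant accuracy. It omits logarithms and, in the last row, an arbitrarily small loss in the exponent.

| Supervision and resources | $p=1$ | $p\ge\gamma^{-8/3}$ |
|---|---|---|
| Class labels, polynomial time | $\gamma^{-2}$ | $\gamma^{-2}$ |
| Pairs, unlimited time (Proposition 3.5) | $\gamma^{-2}$ | $\gamma^{-2}$ |
| Pairs, linear classification of pairs | $\gamma^{-4}$ | $\gamma^{-4}$ |
| Pairs, polynomial time (Theorem 3.1) | $\gamma^{-8/3}$ | $\gamma^{-4}$ |
| Pairs, statistical query lower bound (Theorem 4.1) | $\gamma^{-12/5}$ | $\gamma^{-4}$ |

Two limitations should be stated at the outset. Our exponents do not match when $p$ is small. The lower bound is unconditional, but it applies to statistical query algorithms and not to all polynomial time algorithms.

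## 2. Method

Let $P$ be a distribution on $\mathcal X\times\{\pm1\}$. Let $K_1,\dots,K_p$ be base kernels with $K_l(x,x)\le1$ and feature maps $\phi_l$ into separable Hilbert spaces. Write $\phi=(\phi_1,\dots,\phi_p)$, so that $\|\phi(x)\|^2\le p$, and define

$$\Theta=\Big\{\theta:\sum_l\|\theta_l\|\le1\Big\},\qquad h_\theta(x)=\langle\theta,\phi(x)\rangle,\qquad \|w\|_*=\max_l\|w_l\|.$$

The functions $h_\theta$ with $\theta\in\Theta$ are exactly the predictors of norm at most one for convex combinations of the base kernels. They satisfy $|h_\theta|\le1$, and $|\langle\theta,w\rangle|\le\|w\|_*$ on $\Theta$.

**Definition** $P$ is *$(\epsilon_0,\gamma)$ good* if $E[1-yh_{\theta^*}(x)/\gamma]_+\le\epsilon_0$ for some $\theta^*\in\Theta$.

A *K-example* is a triple $(x,x',t)$, where $(x,y)$ and $(x',y')$ are independent draws from $P$ and $t=yy'$. The learner receives independent K-examples and may evaluate the base kernels on any two instances. K-labels do not name the classes, so the error of $f:\mathcal X\to\{\pm1\}$ is measured up to a global sign:

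$$\mathrm{err}(f)=\min\{P[f(x)\ne y],\,P[f(x)\ne-y]\}=\tfrac12\big(1-|E[yf(x)]|\big).$$

We minimize the convex risk

$$R(\theta)=E\max\{|h_\theta(x)|,\gamma\}-E[yh_\theta(x)].\tag{1}$$

Only its linear term involves the labels. To estimate that term we use an *anchor*, meaning a function $g$ with $\eta=E[yg(x)]\ne0$. An anchor turns a K-example into a pseudo-label for its first member:

$$\tilde y=t\,g(x')/\eta,\qquad E[\tilde y\mid x,y]=y,\qquad E[\tilde y^2\mid x]=E[g^2]/\eta^2.\tag{2}$$

The difficulty is to find an anchor without any class labels, and to tolerate the large variance in (2).

Let $\epsilon$ be an accuracy parameter and set

$$M=\min\{\gamma^{-4},(p/\gamma^4)^{2/3}\}.$$

Assume first that $p\le\gamma^{-2}$, and put $\lambda=M\gamma^4$. Then

$$p/\lambda=\sqrt M,\qquad p\le M\gamma^2.\tag{3}$$

The algorithm uses four independent batches of $n$ K-examples, one in each step.

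**Step 1: split the features.** Let $z_1,\dots,z_n$ be the first members of the pairs in the first batch. We call them landmarks. Define

$$\hat C=\frac1n\sum_j\phi(z_j)\otimes\phi(z_j),\qquad F(\theta)=\frac1n\sum_j\max\{|h_\theta(z_j)|,\gamma\}.$$

For each scale $B\in\{\gamma,2\gamma,4\gamma,\dots\}$ with $B\le2$, let $\lambda_B=\lambda B^2/\gamma^2$ and $A_B=(\hat C+\lambda_BI)^{-1}$. The *landmark functions* and the *residual features* are

$$\kappa_{B,j}(x)=\langle\phi(z_j),A_B\phi(x)\rangle,\qquad \psi_B(x)=\lambda_BA_B\phi(x).$$

We write $\psi_{B,l}$ for the $l$-th block of $\psi_B$.

**Step 2: find spectral anchors.** For each $B$ and $l$, compute a top left singular vector $u$ of $\frac1n\sum_it_i\,\psi_{B,l}(x_i)\otimes\psi_{B,l}(x_i')$. The function $\langle u,\psi_{B,l}(\cdot)\rangle$ is a *spectral anchor*.

**Step 3: solve convex programs.** Let $\zeta$ range over the numbers $\pm(1+\epsilon\gamma)^k$, $k\in\mathbb Z$, with $1/n\le|\zeta|\le n$. It is a guess for $1/\eta$. For each $\zeta$ and each spectral anchor $g$, solve

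$$\min_{\theta\in\Theta}\ F(\theta)-\frac1n\sum_i\zeta\,t_i\,g(x_i')\,h_\theta(x_i).\tag{4}$$

For each $\zeta$, each $B$ and each landmark function $g=\kappa_{B,j_0}$, solve

$$\min_{\theta\in\Theta,\ F(\theta)\le2B}\ F(\theta)-\frac1n\sum_j\hat b_jh_\theta(z_j),\qquad \hat b_j=\frac1n\sum_i\zeta\,t_i\,g(x_i')\,\kappa_{\gamma,j}(x_i).\tag{5}$$

All programs are solved to additive accuracy $\epsilon\gamma$.

**Step 4: validate.** Divide $[-1,1]$ into $\lceil1/\epsilon\rceil$ equal intervals, and let $T$ be the set of their midpoints. Each solution $\hat\theta$ and each $\tau\in T$ give a candidate $f=\mathrm{sign}(h_{\hat\theta}-\gamma\tau)$. Return the candidate that maximizes $\sum_it_if(x_i)f(x_i')$.

If $p>\gamma^{-2}$, we use only the scale $B=\gamma$, take $\psi_\gamma=\phi$, and omit (5).

All computations take place in the direct sum, over $l$, of the spans of the sampled vectors $\phi_l(x)$. This space has dimension $O(np)$, and its coordinates are obtained from the Gram matrices. Projecting $\theta$ onto it preserves feasibility and the objective values. The algorithm therefore runs in polynomial time, counting kernel evaluations and arithmetic operations.

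The choice of $\lambda$ balances two cases. The residual has variance $O(\lambda)$ in every direction, so a correlation of size $\gamma$ with the labels can be found, and then used, with $\lambda/\gamma^4$ pairs. If there is no such correlation, the labels see $h_{\theta^*}$ only through an average of landmark functions with coefficients $h_{\theta^*}(z_j)$. For a good predictor, $E[yh_{\theta^*}]$ is comparable to the average absolute value of these same coefficients. Hence *one landmark function* has constant correlation with the labels. Using it costs $(p/\lambda)^2$ pairs. Both costs equal $M$.

### 2.1. Connection to Linear Classification in K-Space

Kumar et al. (2012) predict $t$ by $\sum_l\mu_lK_l(x,x')$. Goodness of a kernel gives no control of this predictor. It does control $h_{\theta^*}(x)h_{\theta^*}(x')$, which is linear in the $p^2$ blocks $\phi_l(x)\otimes\phi_{l'}(x')$. When $\epsilon_0=0$ this product has margin $\gamma^2$, and the standard MKL bound gives the sample size $O(\gamma^{-4}\log2p)$ in the table. Our method uses a K-space computation, Step 2, only to get started, and then returns to the original instance space. Its output also gives a positive semi-definite kernel, $f(x)f(x')$, whose error on pairs is at most $2\,\mathrm{err}(f)$.

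### 2.2. Connection to Co-Training and Loss Factorization

Using a weak predictor on one view to label the other is the idea of co-training (Blum & Mitchell, 1998). Balcan & Blum (2010) obtain the weak predictor by random guessing. The use of unlabeled landmarks comes from Balcan & Blum (2006). The loss in (1) is a multiple of the double hinge loss of du Plessis et al. (2015). Such losses depend on the labels only through a mean vector, a fact exploited by Patrini et al. (2016) and Daniely & Feldman (2019). What we add is the ridge dichotomy. It estimates that vector only as accurately as the good predictors require, which can be much less than Euclidean accuracy $\gamma$.

## 3. Theoretical Results

Our first result gives the hinge loss guarantee of supervised MKL using K-examples alone. All proofs are in the supplementary material at the end of the paper.

**Theorem 3.1** *Let $\gamma,\epsilon,\delta\in(0,1/2]$ and $L=\log(p/(\gamma\epsilon\delta))$. There is an algorithm that uses*

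$$O\left(\min\Big\{\frac1{\gamma^4},\Big(\frac p{\gamma^4}\Big)^{2/3}\Big\}\frac L{\epsilon^4}\right)$$

*K-examples, runs in time polynomial in $p$, $1/\gamma$, $1/\epsilon$ and $\log(1/\delta)$, and has the following guarantee. For every $(\epsilon_0,\gamma)$ good distribution, with probability at least $1-\delta$ it returns $\hat f$ with $\mathrm{err}(\hat f)\le\epsilon_0+\epsilon$.*

The proof rests on three lemmas. In them $\epsilon\le1/12$ and $n=\lceil C_0ML/\epsilon^4\rceil$, for a large absolute constant $C_0$. We assume $\epsilon_0\le1/2$, since otherwise the theorem is trivial. The first lemma describes the split.

**Lemma 3.2** *With probability at least $1-\delta/4$ over the first batch,*

$$\sup_{\theta\in\Theta}\big|F(\theta)-E\max\{|h_\theta|,\gamma\}\big|\le\epsilon\gamma,\tag{6}$$

*and, if $p\le\gamma^{-2}$, the following hold for all $B$, $j$, $l$ and $\theta$:*

*(a) $h_\theta(x)=\frac1n\sum_jh_\theta(z_j)\kappa_{B,j}(x)+\langle\theta,\psi_B(x)\rangle$;*

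*(b) $|\kappa_{B,j}|\le p/\lambda_B$ and $E[\kappa_{B,j}^2]\le2p/\lambda_B$;*

*(c) $\|\psi_B\|^2\le p$, $E[\psi_B\otimes\psi_B]\preceq2\lambda_BI$ and $E\|\psi_{B,l}\|^2\le6$.*

Each program in Step 3 minimizes $F(\theta)-\ell(\theta)$ for a linear function $\ell$. Call the program *accurate* if $\theta^*$ is feasible and $|\ell(\theta)-E[yh_\theta]|\le5\epsilon\gamma$ for every feasible $\theta$. The second lemma is the main step.

**Lemma 3.3** *Condition on a first batch satisfying Lemma 3.2. With probability at least $1-\delta/2$, some program in Step 3 is accurate.*

**Lemma 3.4** *If (6) holds and $\hat\theta$ solves an accurate program, then for some $\tau\in T$ the candidate $f=\mathrm{sign}(h_{\hat\theta}-\gamma\tau)$ satisfies $E[yf]\ge1-2\epsilon_0-14\epsilon$.*

Without a limit on running time, pairs match class labels in their dependence on $\gamma$ and $p$. The argument is a standard enumeration, included for comparison.

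**Proposition 3.5** *The guarantee of Theorem 3.1 can be attained in exponential time from $O(L/(\gamma^2\epsilon^6))$ K-examples.*

## 4. Limits on Computational Efficiency

We use the statistical query model of Feldman et al. (2017). A query is any measurable function $Q(x,x',t)\in[0,1]$. If its mean is $\mu$, the oracle $\mathrm{VSTAT}(n)$ may return any value within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$. This is the accuracy that $n$ samples provide. Queries may be adaptive. They see the full instances, so they are not limited to kernel values or to linear K-classifiers.

**Theorem 4.1** *For every $\nu\in(0,1]$ there is $c>0$ such that the following holds for all sufficiently small $\gamma$ and all $p\ge1$. Let*

$$M_-=\min\{\gamma^{-4},(p/\gamma^4)^{3/5}\},\qquad n=\lfloor\gamma^\nu M_-\rfloor.$$

*There are $p$ base kernels, a random $(0,\gamma)$ good distribution, and a valid $\mathrm{VSTAT}(n)$ oracle for its K-examples such that every algorithm making at most $\exp(\gamma^{-c})$ queries returns, with probability at least $0.99$, a classifier with*

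$$\mathrm{err}(f)\ge\tfrac12-n^{-1/4}.$$

For very large $p$, the quadratic gap is analogous to the known gap in sparse phase retrieval (Wang et al., 2019). Theorem 4.1 shows that a polynomial gap remains with one kernel, where there is no sparsity to search over. Tradeoffs between data and computation for noisy *individual* labels were studied by Yi et al. (2016) and Diakonikolas et al. (2023).

### 4.1. The Hard Distributions

We use the hidden direction method of Diakonikolas et al. (2017). The hidden coordinate resembles a planted sparse vector (Mao & Wein, 2021), except that its small entries are nonzero and their signs are the labels.

Set $c=\min\{\nu/7,1/4\}$, $m=\lceil\gamma^{-c}\rceil$ and $D=1/(25m\gamma^2)$, and let

$$s=\big\lfloor\min\{\sqrt p,D^{2/3}\}\big\rfloor,\qquad d=\big\lfloor(D/s^{3/2})^{4/5}\big\rfloor,\qquad N=s^2d,\qquad q=N^{-1/4}.$$

Split $\mathcal X=\mathbb R^N$ into $s^2$ blocks of dimension $d$, arranged in $s$ groups of $s$ blocks. To draw the hidden unit vector $u$, choose one block uniformly in each group. Fill the chosen blocks with independent uniform entries $\pm(sd)^{-1/2}$, and set the other blocks to zero.

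Draw independently a uniform sign $y$, a variable $U$ uniform on $[1,2]$, a standard Gaussian vector $G$, and a scale $\sigma$. The scale equals $\sqrt q$ with probability $1-q$ and equals $b>0$ otherwise, where $qb^2=3/7-q(1-q)$. Put

$$S=y\sigma U,\qquad x=Su+(I-uu^T)G.$$

For small $\gamma$ we have $q\le1/3$. The law of $S$ is then symmetric, has density at most $q^{-1/2}$, and satisfies

$$E[S^2]=1,\qquad \sqrt q\le|S|\le2/\sqrt q,\qquad E|S|\le4\sqrt q.\tag{7}$$

Let $\mathcal D_u$ be the law of the resulting K-examples. Let $\mathcal D_0$ be the law of two independent standard Gaussian vectors and an independent uniform sign.

To obtain bounded kernels, let $\Omega$ be the set where every block $x_l$ has norm at most $5\sqrt{dm}$. Define $\phi_l(x)=x_l\mathbf 1_\Omega(x)/(5\sqrt{dm})$ for $l\le s^2$, and let the remaining kernels be zero. The hard distribution $P_u$ is the law of $(x,y)$ conditioned on $x\in\Omega$.

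**Lemma 4.2** *$P_u$ is $(0,\gamma)$ good, and the law of its K-examples is within $1/(8n)$ of $\mathcal D_u$ in total variation.*

### 4.2. Why the Direction Stays Hidden

Under $\mathcal D_u$ the covariance of $x$ is the identity, and two signals reveal $u$. The K-labels reveal it at sample size about $N/q^2$. The fourth moments of the instances reveal it at about $q^2N^2$. Our choice of $q$ makes both equal to $N^{3/2}$. The next lemma shows that there is no stronger signal. Define

$$\chi(u,v)=E_{\mathcal D_0}\left[\Big(\frac{d\mathcal D_u}{d\mathcal D_0}-1\Big)\Big(\frac{d\mathcal D_v}{d\mathcal D_0}-1\Big)\right].$$

**Lemma 4.3** *For independent draws $u,v$ of the hidden vector, $\|\chi\|_m:=(E|\chi(u,v)|^m)^{1/m}\le Cm^4N^{-3/2}$, where $C$ is an absolute constant.*

Theorem 4.1 then follows by the average correlation argument of Feldman et al. (2017), in the moment form used by Brennan et al. (2021).

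## 5. Conclusions and Future Work

Kernel goodness alone is enough for efficient learning from K-labels. With few kernels, this takes polynomially fewer pairs than the bound for linear classification in K-space. With many kernels, statistical query algorithms cannot improve the exponent of that bound. In both cases they need polynomially more pairs than class labels. The number of kernels, which enters only logarithmically with class labels, enters our lower bound polynomially up to $p=\gamma^{-8/3}$.

The main open question is the exact exponent for small $p$. Our bounds for one kernel are $12/5$ and $8/3$. We have not optimized the dependence on $\epsilon$. It would also be useful to derive the lower bound for all polynomial time algorithms from a standard average-case assumption.

# Supplementary Material

Throughout, $C$ denotes an absolute constant that may change from line to line and does not depend on $C_0$.

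## A. Proofs for Section 3

We use the following form of the matrix Bernstein inequality.

**Fact A.1** *Let $(a_i,b_i)$, $i\le n$, be independent copies of a pair $(a,b)$ of random vectors in separable Hilbert spaces. Suppose that $\|a\|\|b\|\le r$, and that $E[\|b\|^2a\otimes a]$ and $E[\|a\|^2b\otimes b]$ have operator norm at most $v$. Then, with probability at least $1-\delta'$,*

$$\Big\|\frac1n\sum_ia_i\otimes b_i-E[a\otimes b]\Big\|_{op}\le C\left(\sqrt{\frac{v\log(2n/\delta')}n}+\frac{r\log(2n/\delta')}n\right).$$

This follows from the intrinsic dimension inequality of Tropp (2015, Theorem 7.3.1). Both variance operators have trace at most $r^2$, so raising $v$ to $\max\{v,r^2/n\}$ makes the intrinsic dimension $O(n)$. The bound does not involve the ambient dimension and passes to Hilbert spaces by finite rank approximation. Either of $a,b$ may be a scalar.

Put $\omega=\sqrt{M\log(np/\delta)/n}$. By taking $C_0$ large, we can make $\omega/\epsilon^2$ smaller than any given absolute constant. All union bounds below are over a number of events polynomial in $n$ and $p$. Fact A.1 therefore takes the following form:

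$$\text{if } v\le CMw^2 \text{ and } r\le CMw,\text{ then the deviation is at most } Cw\omega.\tag{8}$$

### Proof of Lemma 3.2

The class $\{h_\theta:\theta\in\Theta\}$ has Rademacher complexity at most $C\sqrt{\log(2p)/n}$ (Cortes et al., 2010). The function $h\mapsto\max\{|h|,\gamma\}$ is 1-Lipschitz and is bounded by 1 on $[-1,1]$. Symmetrization, contraction and McDiarmid's inequality bound the left side of (6) by $C\omega/\sqrt M$. This is at most $\epsilon\gamma$, since $M\ge\gamma^{-2}$.

Now let $p\le\gamma^{-2}$ and $\Sigma=E[\phi\otimes\phi]$. Apply Fact A.1 with $a=b=(\Sigma+\lambda I)^{-1/2}\phi(x)$ and $v=r=p/\lambda\le M$. By (8) the deviation is at most $1/2$. Thus $\hat C\succeq\Sigma-(\Sigma+\lambda I)/2$, and

$$\Sigma\preceq2(\hat C+\lambda I)\preceq2A_B^{-1}\quad\text{for every }B.$$

Part (a) is the identity $\hat CA_B+\lambda_BA_B=I$.

For (b), $\|A_B\|\le1/\lambda_B$ gives the pointwise bound. Also

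$$E[\kappa_{B,j}^2]=\langle\phi(z_j),A_B\Sigma A_B\phi(z_j)\rangle\le2\langle\phi(z_j),A_B\phi(z_j)\rangle\le2p/\lambda_B.$$

For (c), the operator $\lambda_BA_B$ is a contraction, and $\lambda_B^2A_B\Sigma A_B\preceq2\lambda_B^2A_B\preceq2\lambda_BI$. Finally, $\psi_B=\phi-\hat CA_B\phi$. The second term has second moment operator

$$\hat CA_B\Sigma A_B\hat C\preceq2\hat CA_B\hat C\preceq2\hat C.$$

Each diagonal block of $\hat C$ has trace at most 1. Hence $E\|\psi_{B,l}\|^2\le2\cdot1+2\cdot2=6$. ∎

### Proof of Lemma 3.3

Write $\mathrm{clip}(z)$ for the projection of $z$ onto $[-1,1]$. Checking the ranges $z\ge1$, $|z|\le1$ and $z\le-1$ gives

$$1-\mathrm{clip}(z)\le\max\{|z|,1\}-z\le2[1-z]_+.\tag{9}$$

In particular $R(\theta^*)\le2\epsilon_0\gamma\le\gamma$. Let $B^*=E\max\{|h_{\theta^*}|,\gamma\}\in[\gamma,1]$. Then $E[yh_{\theta^*}]\ge B^*-\gamma$. Goodness also gives $E[yh_{\theta^*}]\ge(1-\epsilon_0)\gamma\ge\gamma/2$. Adding twice the second bound to the first,

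$$E[yh_{\theta^*}]\ge B^*/3.\tag{10}$$

We first find a program whose linear term has error at most $3\epsilon\gamma$ when $\zeta=1/\eta$ exactly. Assume for now that $p\le\gamma^{-2}$.

*Case 1: for some $B$ and $l$, the vector $\xi=E[y\psi_{B,l}]$ has norm at least $\epsilon B$.*

The operator in Step 2 has mean $\xi\otimes\xi$. By Lemma 3.2(c), the independence of $x$ and $x'$, and (3), Fact A.1 applies to it with

$$v=12\lambda_B=12M\gamma^2B^2\le12MB^4,\qquad r=p\le MB^2.$$

By (8) its deviation is at most $CB^2\omega\le\|\xi\|^2/4$. Its top singular value is therefore at least $3\|\xi\|^2/4$. That value is also at most $|\langle u,\xi\rangle|\,\|\xi\|+\|\xi\|^2/4$. Hence $|\langle u,\xi\rangle|\ge\|\xi\|/2$, and the spectral anchor $g$ satisfies

$$|\eta|\ge\epsilon B/2,\qquad E[g^2]\le2\lambda_B,\qquad |g|\le\sqrt p.$$

The third batch is independent of $g$. For each $l'$, apply Fact A.1 to $a=\phi_{l'}(x)$ and $b=\tilde y$. By (2) and (3) we may take

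$$v=\frac{8\lambda_B}{\epsilon^2B^2}=\frac{8M\gamma^2}{\epsilon^2},\qquad r=\frac{2\sqrt p}{\epsilon\gamma}\le\frac{2M\gamma}\epsilon.$$

Then (8) gives

$$\Big\|\frac1n\sum_i\tilde y_i\phi(x_i)-E[y\phi]\Big\|_*\le C\gamma\omega/\epsilon\le\epsilon\gamma.$$

So the linear term of (4) has error at most $\epsilon\gamma$ on all of $\Theta$.

*Case 2: $\|E[y\psi_B]\|_*<\epsilon B$ for every scale $B$.*

Choose the scale with $B^*\le B<2B^*$. By (6), $F(\theta^*)\le2B$, so $\theta^*$ is feasible for (5). Lemma 3.2(a) and (10) give

$$\frac B6\le E[yh_{\theta^*}]\le F(\theta^*)\max_j|E[y\kappa_{B,j}]|+\epsilon B.$$

Since $\epsilon\le1/12$, some landmark function $g=\kappa_{B,j_0}$ has $|\eta|\ge1/24$.

With this anchor, $\hat b_j$ is an average of independent copies of $\tilde y\,\kappa_{\gamma,j}(x)$, whose mean is $b_j=E[y\kappa_{\gamma,j}]$. By Lemma 3.2(b), both the second moment and the absolute value of this variable are at most

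$$C\cdot\frac p{\lambda_B}\cdot\frac p\lambda=CM\frac{\gamma^2}{B^2}.$$

Applying (8) with $w=\gamma/B\le1$ gives $\max_j|\hat b_j-b_j|\le\epsilon\gamma/B$. Now use Lemma 3.2(a) at scale $\gamma$. For every feasible $\theta$,

$$\Big|\frac1n\sum_j\hat b_jh_\theta(z_j)-E[yh_\theta]\Big|\le F(\theta)\max_j|\hat b_j-b_j|+\|E[y\psi_\gamma]\|_*\le3\epsilon\gamma.$$

*The range $p>\gamma^{-2}$.* Here $M=\gamma^{-4}$ and $\psi_\gamma=\phi$. Since $\|E[y\phi]\|_*\ge E[yh_{\theta^*}]\ge\gamma/2$, we are in Case 1 with $B=\gamma$. In Step 2 we may take $v=r=1$. The anchor is bounded by 1, so in Step 3 we may take $v=4/(\epsilon\gamma)^2$ and $r=2/(\epsilon\gamma)$. These values obey the same bounds in terms of $M$ as in Case 1, and the same conclusion follows.

*Rounding $\zeta$.* In all cases $\epsilon\gamma/2\le|\eta|\le\sqrt M$, so the grid contains a value with $\zeta\eta\in[1,1+\epsilon\gamma]$. Using it multiplies the linear term by $\zeta\eta$. Before rounding, that term is at most $1+3\epsilon\gamma\le2$ in absolute value on the feasible set. The error therefore grows by at most $2\epsilon\gamma$, and the program is accurate. ∎

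### Proof of Lemma 3.4

On the feasible set, the objective differs from $R$ by at most $6\epsilon\gamma$. Hence

$$R(\hat\theta)\le R(\theta^*)+13\epsilon\gamma\le(2\epsilon_0+13\epsilon)\gamma.$$

By (9), $E[y\,\mathrm{clip}(h_{\hat\theta}/\gamma)]\ge1-2\epsilon_0-13\epsilon$. For every $z$, the average of $\mathrm{sign}(z-\tau)$ over $\tau\in T$ is within $\epsilon$ of $\mathrm{clip}(z)$. Some $\tau$ does at least as well as the average. ∎

### Proof of Theorem 3.1

For a fixed classifier, $E[tf(x)f(x')]=(E[yf])^2$. There are polynomially many candidates, and they are independent of the fourth batch. By Hoeffding's inequality, with probability at least $1-\delta/4$, Step 4 estimates all these quantities to within $\epsilon^2/2$. The selected $\hat f$ then satisfies $(E[y\hat f])^2\ge(E[yf])^2-\epsilon^2$, and hence $|E[y\hat f]|\ge|E[yf]|-\epsilon$, for every candidate $f$.

Together with Lemmas 3.2–3.4, this gives $\mathrm{err}(\hat f)\le\epsilon_0+8\epsilon$ with probability at least $1-\delta$. Running the algorithm with $\epsilon/12$ in place of $\epsilon$ proves the theorem. ∎

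### Proof of Proposition 3.5

Draw $n_0=O(L/(\epsilon\gamma)^2)$ instances. For each of their $2^{n_0}$ labelings, minimize the empirical version of (1) over $\Theta$. The Rademacher bound used for (6) applies to both terms of (1). So, with probability at least $1-\delta/2$, (6) holds and the true labeling gives an accurate program. Apply Lemma 3.4. Then validate the $2^{n_0}|T|$ candidates as in the preceding proof, using $O((n_0+L)/\epsilon^4)$ fresh K-examples, and rescale $\epsilon$. ∎

## B. Proofs for Section 4

We take $\gamma$ sufficiently small in terms of $\nu$ alone. Each floor in the definitions of $s$ and $d$ loses at most a factor 2. In particular $N^{3/2}\ge(sD)^{6/5}/C$, and

$$s^{3/2}d^{5/4}\le D,\qquad \tfrac12D^{4/5}\le N\le D^{4/3},\qquad N^{3/2}\ge\frac{M_-}{Cm^2},\qquad \frac1{qm}\ge\frac{\gamma^{-1/10}}C.\tag{11}$$

The last inequality uses the lower bound on $N$ and $c\le1/4$.

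### Proof of Lemma 4.2

The vector $u$ has $s$ nonzero blocks, each of norm $s^{-1/2}$. Hence $\theta=u/\sqrt s$ lies in $\Theta$. On $\Omega$, by (7) and (11),

$$yh_\theta(x)=\frac{|S|}{5\sqrt{sdm}}\ge\big(25m\,s^{3/2}d^{5/4}\big)^{-1/2}\ge\gamma.$$

Each block of $Su$ has squared norm at most $4/(qs)\le4d$. Each block of $(I-uu^T)G$ is a centered Gaussian with covariance at most $I$, so its norm exceeds $\sqrt d+2\sqrt m$ with probability at most $e^{-2m}$. Since $3\sqrt d+2\sqrt m\le5\sqrt{dm}$, the probability that $x\notin\Omega$ is at most $Ne^{-2m}$.

Conditioning both members of a pair therefore changes its law by at most $2Ne^{-2m}$ in total variation. This is at most $1/(8n)$ for small $\gamma$, because $N,n\le\gamma^{-4}$. ∎

### Proof of Lemma 4.3

Let $a$ be the density of $S$ relative to the standard Gaussian, and let $\tilde a(z)=\mathrm{sign}(z)a(z)$. Then

$$\frac{d\mathcal D_u}{d\mathcal D_0}(x,x',t)=a(\langle u,x\rangle)\,a(\langle u,x'\rangle)+t\,\tilde a(\langle u,x\rangle)\,\tilde a(\langle u,x'\rangle).$$

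Let $H_j$ be the orthonormal Hermite polynomials. Put $a_j=E[H_j(S)]$, $\tilde a_j=E[yH_j(S)]$ and $\rho=\langle u,v\rangle$. Averaging over $t$ removes the cross terms, so

$$\chi(u,v)=\alpha(\rho)^2+\beta(\rho)^2-1,\qquad \alpha(\rho)=\sum_ja_j^2\rho^j,\qquad \beta(\rho)=\sum_j\tilde a_j^2\rho^j.$$

By symmetry and (7), $a_0=1$, $a_1=a_2=a_3=0$, $\tilde a_0=\tilde a_2=0$ and $\tilde a_1^2\le16q$.

*Hermite coefficients.* For $|\rho|\le1/2$, Mehler's formula gives

$$0\le\sum_j\rho^jH_j(z)H_j(z')=\frac1{\sqrt{1-\rho^2}}\exp\left(\frac{2\rho zz'-\rho^2(z^2+z'^2)}{2(1-\rho^2)}\right)\le2e^{2|\rho zz'|}.\tag{12}$$

Set $z=z'$. Taking $\rho=1/2$ shows that $H_j(z)^2\le C2^j$ for $|z|\le2$. Taking $\rho=q$ shows that $H_j(z)^2\le Cq^{-j}$ for $|z|\le2/\sqrt q$. The first range contains $S$ when $\sigma=\sqrt q$. The second contains $S$ on the remaining event, which has probability $q$. Hence

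$$a_j^2,\ \tilde a_j^2\le C(2^j+q^{2-j}).$$

*Small overlaps.* Let $W=\sqrt N\rho$, so that $\rho=q^2W$. If $|\rho|\le q/2$, summing the geometric series gives

$$|\alpha(\rho)-1|\le C\rho^4/q^2,\qquad |\beta(\rho)|\le16q|\rho|+C|\rho|^3/q\le Cq|\rho|.$$

Therefore

$$|\chi|\le C(\rho^4/q^2+q^2\rho^2)=CN^{-3/2}(W^4+W^2)\qquad\text{when }|W|\le1/(2q).\tag{13}$$

*All overlaps.* If $|\rho|\le1/2$, average (12) over two independent copies of $S$. This gives $|\alpha|,|\beta|\le2e^{8|\rho|/q}$. If $|\rho|>1/2$, Parseval's identity and the bounds on the density and support of $S$ give

$$|\alpha|,|\beta|\le E_{z\sim N(0,1)}[a(z)^2]\le\sup a\le\sqrt{2\pi/q}\;e^{2/q}\le e^{C|\rho|/q}.$$

In both cases,

$$|\chi|\le Ce^{Cq|W|}.\tag{14}$$

*Averaging.* We have $W=d^{-1/2}\sum_{i=1}^sI_iV_i$. Here $I_i$ indicates that $u$ and $v$ choose the same block in group $i$, which has probability $1/s$, and $V_i$ is a sum of $d$ independent uniform signs. All these variables can be taken independent. Thus

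$$E[e^{\pm W}]\le\Big(1+\frac{e^{1/2}-1}s\Big)^s\le2.$$

It follows that $E[e^{|W|}]\le4$ and $E|W|^j\le4\,j!$. By (13), the region $|W|\le1/(2q)$ contributes at most $Cm^4N^{-3/2}$ to $\|\chi\|_m$.

By (11), $Cqm\le1/2$ for small $\gamma$. So (14) gives

$$E\big[|\chi|^m\mathbf 1\{|W|>1/(2q)\}\big]\le C^mE\big[e^{|W|/2}\mathbf 1\{|W|>1/(2q)\}\big]\le4C^me^{-1/(4q)}.$$

The $m$-th root of this is at most $Ce^{-1/(4qm)}$. By (11), that is at most $N^{-3/2}$ for small $\gamma$. ∎

### Proof of Theorem 4.1

By Lemma 4.3 and (11), $n\|\chi\|_m\le C\gamma^\nu m^6$. Since $c\le\nu/7$, we have $8n\|\chi\|_m\le e^{-4}$ for small $\gamma$.

Fix a query $Q$. Let $\mu_0$ and $\mu_u$ be its means under $\mathcal D_0$ and $\mathcal D_u$, and put $v_0=\mu_0(1-\mu_0)$. Call $u$ *exposed* by $Q$ if $|\mu_u-\mu_0|>\sqrt{v_0/(8n)}$.

*A query exposes few directions.* If $v_0=0$, absolute continuity shows that no direction is exposed. Otherwise let $\mathcal U$ be the set of exposed directions with $\mu_u>\mu_0$, and suppose that it has probability $w>0$. The variance of $Q$ under $\mathcal D_0$ is at most $v_0$. By the Cauchy–Schwarz and Hölder inequalities,

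$$\frac{v_0}{8n}<\big(E[\mu_u-\mu_0\mid u\in\mathcal U]\big)^2\le v_0\,E[\chi(u,v)\mid u,v\in\mathcal U]\le v_0\,w^{-2/m}\|\chi\|_m.$$

Hence $w\le e^{-2m}$. The same argument applies when $\mu_u<\mu_0$. So $Q$ exposes $u$ with probability at most $2e^{-2m}$.

*If $u$ is not exposed, $\mu_0$ is a valid answer.* Let $\mu$ be the mean of $Q$ on K-examples from $P_u$, and let $\Delta=|\mu-\mu_0|$. By Lemma 4.2,

$$\Delta\le\sqrt{v_0/(8n)}+1/(8n).\tag{15}$$

Suppose that $\Delta$ exceeded the tolerance. Then $\Delta>1/n$ and $\mu(1-\mu)<n\Delta^2$, so $v_0\le\mu(1-\mu)+\Delta<2n\Delta^2$. Now (15) gives $\Delta<\Delta/2+\Delta/8$, a contradiction. The oracle that answers $\mu_0$ when $u$ is not exposed, and $\mu$ otherwise, is therefore valid.

*Conclusion.* Fix the algorithm's random bits and answer every query by its mean under $\mathcal D_0$. This determines at most $e^m$ queries and an output $f$, none of which depend on $u$. Add the query

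$$Q_f=\frac{1+tf(x)f(x')}2.$$

With probability at least $1-4e^{-m}\ge0.99$, none of these queries exposes $u$. On that event the actual run also returns $f$.

The mean of $Q_f$ is $1/2$ under $\mathcal D_0$, and it is $(1+(E_{P_u}[yf])^2)/2$ on K-examples from $P_u$. By (15), $(E_{P_u}[yf])^2\le n^{-1/2}$, and so $\mathrm{err}(f)\ge1/2-n^{-1/4}$. Averaging over the random bits completes the proof. ∎
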